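# Near-Full Surplus Extraction with Independent Values: Entry Fees and the Price of Dominant Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of many goods can often collect almost the whole surplus by bundling, but heavy tails can make this impossible for every mechanism. We determine when it is possible, and how much is then lost by selling in a simple way. Buyers are additive, values are independent across buyers and goods, and the seller knows the distributions, which need only have finite means. Suppose that some Bayesian incentive compatible auction collects a fraction $1-\varepsilon$ of the first-best surplus. We show that separate single-good auctions with entry fees then collect a fraction $1-O(\varepsilon\ln(1/\varepsilon))$. Under dominant-strategy incentives and ex post participation, they collect $1-O(\varepsilon^{2/3}\ln^2(1/\varepsilon))$. No mechanism meeting these stronger requirements can improve the exponent $2/3$, even with two buyers. The constants do not depend on the distributions or on the numbers of buyers and goods. We also give a necessary and sufficient condition for asymptotically full extraction, in terms of mean absolute deviations. For i.i.d. Pareto values with a fixed tail index above one, it says that the number of goods per buyer must tend to infinity.

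## 1 Introduction

Sellers of large catalogs often charge for access as well as for individual goods. A subscription to a digital library does this, and so does a membership fee for a wholesale auction. The seller may know little about a buyer's value for any one good, yet predict the buyer's total gain from the catalog quite accurately. An access fee can then collect that gain.

Armstrong (1999) and Bakos and Brynjolfsson (1999) made this precise for one buyer with independent values. When a law of large numbers applies, a bundle price or a two-part tariff collects almost the entire surplus, and is therefore almost optimal.

Van Eck, Kleer and van Leeuwaarden (2025) showed that full extraction can fail beyond finite variance. If the values may have any distributions with mean $\mu$ and mean absolute deviation (MAD) $d$, the worst-case revenue per good tends to $\mu-d/2$. This holds even if the seller learns the distributions before choosing a mechanism. Hence many independent goods do not guarantee full extraction, which raises the question of what does. Can an elaborate mechanism collect almost everything in a market where access fees cannot? With several buyers, can it do so by relying on their beliefs about each other, where dominant-strategy mechanisms cannot?

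Constant-factor approximation theorems do not answer these questions, since they allow a simple mechanism to lose a fixed share of the revenue. We answer them for any number of additive buyers and goods. Throughout, values are independent across buyers and goods, with known distributions and finite means. Suppose that the optimal Bayesian auction leaves at most a fraction $\varepsilon$ of the first-best surplus unextracted.

Our first contribution identifies the price of dominant strategies. Separate auctions with entry fees, in which truthful bidding is dominant and participation is voluntary at every bid profile, leave at most a fraction $O(\varepsilon^{2/3}\ln^2(1/\varepsilon))$. In some two-buyer markets, every mechanism with these properties leaves $\varepsilon^{2/3+o(1)}$.

Our second contribution shows that this polynomial loss is not caused by selling the goods separately. With Bayesian incentives, separate auctions and one fixed fee per buyer leave only $O(\varepsilon\ln(1/\varepsilon))$. This is optimal for the format up to a factor $\ln\ln(1/\varepsilon)$.

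Our third contribution is a converse to the law-of-large-numbers argument. A sequence of markets admits asymptotically full extraction exactly when there are reserve prices that exclude a negligible share of the surplus and make the total MAD of the buyers' gains negligible. In that case, second-price auctions with reserves and entry fees achieve it.

There are three technical difficulties. The optimal auction is unknown, so we must deduce concentration from the sole fact that it leaves little utility to the buyers. The resulting estimates involve the sum of all buyers' values, which can far exceed the surplus, so we first reduce the effective number of competitors for each good. Finally, under dominant strategies a fee must be acceptable after the rivals' bids are known. Rare low values then need separate treatment.

### 1.1 Further related work

We discuss work on simple mechanisms, on surplus extraction and on the two notions of incentive compatibility, and then the tools that we use.

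*Simple mechanisms for multiple goods.* For one buyer with independent values, the better of bundling and separate selling earns a constant fraction of the optimal revenue (Babaioff et al., 2020, following Hart and Nisan, 2017). Huang (2026) places the worst-case factor between $2.11$ and $2.645$. His proof, like ours, bounds uncollected value from below by a measure of dispersion. For several buyers, Yao (2015) and Cai, Devanur and Weinberg (2016) obtain constant factors from separate auctions and entry fees that depend on rival bids. We use their format. Fixed entry fees, with non-entrants still represented in the auctions, appear in Daskalakis et al. (2020).

*Extracting almost everything.* Crémer and McLean (1988) extract the full surplus using correlation between buyers, which we exclude. Ma and Simchi-Levi (2021) sharpen the sufficient conditions for one buyer with finite variance. Feldman, Friedler and Rubinstein (2018) and Cai and Saxena (2021) approach the optimal revenue by adding buyers. Frick, Iijima and Ishii (2024) compare mechanisms by their distance to first-best revenue, as we do, for a single buyer about whom the seller has increasingly precise data.

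*Bayesian versus dominant-strategy incentives.* For one good the two notions are equivalent (Manelli and Vincent, 2010; Gershkov et al., 2013). For several goods they are not (Yao, 2017). The preprint arXiv:2612.20462 finds the order of the revenue difference in one symmetric family of markets. Our upper bounds hold for all independent distributions with finite means.

*Tools.* We rely on the characterization of reduced-form auctions by Border (1991). Averaging a mechanism over all goods but one follows Hart and Nisan (2017), and amounts to taking the Hájek (1968) projection of the buyer's utility. Lemma 4.2 is a heavy-tailed version of the level-one inequality for Boolean functions (see Talagrand, 1996).

### 1.2 Outline

Section 2 sets up the model and Section 3 states the results. Section 4 turns an arbitrary auction into separate auctions. Sections 5, 6 and 7 prove the three theorems. Section 8 treats heavy-tailed examples, and Section 9 concludes.

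## 2 Model and preliminaries

A *market* has $n$ additive buyers and $m$ goods. Buyer $b$ has value $X_{bi}\ge0$ for good $i$. All $X_{bi}$ are independent and have finite means. The first-best surplus is
$$W=\sum_{i}\mathbb E\max_bX_{bi},$$
and we assume $W>0$. We write $\mathrm{MAD}(S)=\mathbb E|S-\mathbb ES|$ and $\mathbb E[S;A]=\mathbb E[S\mathbf 1_A]$. Constants in $O(\cdot)$ are universal.

### 2.1 Mechanism design

For one buyer, a measurable allocation rule $z:\mathbb R_+^m\to[0,1]^m$ and payment rule $\pi\ge0$ are *truthful* if
$$u(v):=\langle z(v),v\rangle-\pi(v)\ \ge\ \max\{0,\ \langle z(v'),v\rangle-\pi(v')\}\qquad\text{for all }v,v'\in\mathbb R_+^m.$$
Then $z_i$ is nondecreasing in $v_i$, and $u(v)=u(0,v_{-i})+\int_0^{v_i}z_i(s,v_{-i})\,ds$.

A mechanism for $n$ buyers allocates each good with total probability at most one. It is *Bayesian* if the rules facing each buyer are truthful after averaging over the other buyers' values. It is *dominant-strategy* if they are truthful for every profile of the others' bids. The latter notion includes ex post participation. Let $\mathrm{OPT}$ and $\mathrm{DOM}$ be the suprema of expected revenue over these two classes.

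*Entry-fee mechanisms.* A *single-good auction* gives the good to buyer $b$ with a probability $x_b$ that depends only on the bids for that good and is nondecreasing in $b$'s bid. It charges the payment $v_bx_b(v)-\int_0^{v_b}x_b(s,v_{-b})\,ds$ of Myerson (1981), which is nondecreasing in $v_b$.

An entry-fee mechanism runs one such auction per good. A buyer is admitted if her total utility from the auctions, computed from her bids, is at least her fee. She then pays the fee, and her auction outcomes stand. Otherwise she receives and pays nothing, although her bids still count. We use three versions.

- Fees are constants, and utility is averaged over the rivals' values. This is a Bayesian mechanism. The supremum of its revenue is $\mathrm{FEE}_B$.
- Fees depend on the rivals' bids, and utility is computed at those bids. This is a dominant-strategy mechanism, with supremum $\mathrm{FEE}_D$.
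- As in the second version, but each good goes to the highest bidder among those who meet personal reserves $r_{bi}\in[0,\infty]$, with ties broken by index. These are deterministic second-price auctions, with supremum $\mathrm{SP}$.

Thus $\mathrm{SP}\le\mathrm{FEE}_D\le\mathrm{DOM}\le\mathrm{OPT}\le W$ and $\mathrm{FEE}_B\le\mathrm{OPT}$.

### 2.2 Reduced forms and unextracted surplus

Consider one good with values $X_1,\dots,X_n$. A *reduced form* is a tuple of nondecreasing functions $y_b:\mathbb R_+\to[0,1]$ such that, for all Borel sets $B_1,\dots,B_n$,
$$\sum_b\mathbb E[y_b(X_b);X_b\in B_b]\le1-\prod_b\bigl(1-\mathbb P(X_b\in B_b)\bigr).\tag{2.1}$$
Its welfare is $w(y)=\sum_b\mathbb E[X_by_b(X_b)]$.

We use two published results. First, (2.1) holds if and only if the $y_b(X_b)$ are almost surely the interim winning probabilities of some allocation rule (Border, 1991; Mierendorff, 2011, for asymmetric buyers). Second, for independent uniform types on $[0,1]$, feasible nondecreasing interim probabilities can be realized, almost everywhere, by a rule in which each buyer's winning probability is nondecreasing in her type at every profile (Gershkov et al., 2013).

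**Lemma 2.1.** For every reduced form $y$ there is a single-good auction whose interim rule $\bar x_b(s)=\mathbb E\,x_b(s,X_{-b})$ satisfies $\bar x_b\le y_b$ everywhere and $\bar x_b(X_b)=y_b(X_b)$ almost surely.

*Proof.* Let $\psi_b$ be the left-continuous quantile function of $X_b$. The two results give a monotone rule on $[0,1]^n$ with interim probabilities $y_b\circ\psi_b$ almost everywhere. Replace each buyer's winning probability by its left limit in her own type, and by zero at type zero. Her interim probability is now at most $y_b\circ\psi_b$ everywhere. Convert a bid $s$ into a type $\omega$ drawn uniformly from $[\mathbb P(X_b<s),\mathbb P(X_b\le s)]$. Then $\psi_b(\omega)\le s$ whenever $\omega>0$. Under truthful bidding, $\omega$ is uniform and $\psi_b(\omega)=X_b$ almost surely. ∎

Now take any Bayesian mechanism. Let $U_b$ be buyer $b$'s expected utility. Let $\zeta_{bi}(s)$ be the probability that she receives good $i$ when she bids $s$ for it and all other values are random. For each $i$, these functions are a reduced form. Put $I_i=\mathbb E\max_bX_{bi}-w(\zeta_{\cdot i})\ge0$. The revenue satisfies
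$$W-\mathrm{REV}=\sum_iI_i+\sum_bU_b.\tag{2.2}$$

We also need some elementary inequalities. If independent events have probabilities summing to $\lambda$, their union has probability at least
$$1-e^{-\lambda}\ge\lambda/(1+\lambda).\tag{2.3}$$
Next, suppose $\alpha_b,\beta_b\ge0$, $\alpha_b+\beta_b\le1$, $Z\le1-\prod_b(1-\alpha_b)$ and $\beta=\sum_b\beta_b$. Since $1-\alpha_b-\beta_b\le(1-\alpha_b)e^{-\beta_b}$,
$$1-\prod_b(1-\alpha_b-\beta_b)\ge Z+(1-Z)(1-e^{-\beta}).\tag{2.4}$$
Finally, nondecreasing functions of independent random variables are nonnegatively correlated (Harris, 1960).

## 3 Main results

We first compare the surplus left by each class of mechanisms with that left by the optimal auction. We then characterize the markets in which it vanishes. In all statements, $C$ and $c$ are positive universal constants.

### 3.1 The price of dominant strategies and of simplicity

**Theorem 3.1 (Dominant-Strategy Theorem).** Let $0<\varepsilon\le1/8$.

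(a) Every market with $\mathrm{OPT}\ge(1-\varepsilon)W$ satisfies
$$\mathrm{FEE}_D\ge\bigl(1-C\varepsilon^{2/3}\ln^2(1/\varepsilon)\bigr)W.$$

(b) There is a market with two buyers and values in $\{0,1,2\}$ such that $\mathrm{OPT}\ge(1-\varepsilon)W$ and
$$\mathrm{DOM}\le\bigl(1-c\,\varepsilon^{2/3}/\ln^{1/3}(1/\varepsilon)\bigr)W.$$

The exponent can be explained as follows. Suppose a buyer wins each of many goods with probability $\tau$. Before the rivals' bids are known, the fluctuation of her total gain is proportional to $\tau$. Afterwards she faces a random fraction $\tau$ of the goods, and the fluctuation is proportional to $\sqrt\tau$. Dominant strategies can thus inflate a loss of $\varepsilon$ to $\varepsilon/\sqrt\tau$. On the other hand, we can arrange that winning probabilities below $\tau$ generate utility of only about $\tau W$, which the seller can forgo. The two losses balance at $\tau=\varepsilon^{2/3}$.

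With Bayesian incentives this inflation does not occur.

**Theorem 3.2 (Entry Fee Theorem).** Let $0<\varepsilon\le1/8$.

(a) Every market with $\mathrm{OPT}\ge(1-\varepsilon)W$ satisfies
$$\mathrm{FEE}_B\ge\bigl(1-C\varepsilon\ln(1/\varepsilon)\bigr)W.$$

(b) For all sufficiently small $\varepsilon$, there is a one-buyer market with $\mathrm{OPT}\ge(1-\varepsilon)W$ and
$$\mathrm{FEE}_B\le\Bigl(1-c\,\varepsilon\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\Bigr)W.$$

### 3.2 When the full surplus can be extracted

For reserves $r=(r_{bi})$, define
$$\Gamma(r)=\Bigl(W-\sum_i\mathbb E\max_bX_{bi}\mathbf 1\{X_{bi}\ge r_{bi}\}\Bigr)+\sum_b\mathrm{MAD}\Bigl(\sum_i(X_{bi}-r_{bi})^+\Bigr),$$
and let $\Gamma=\inf_r\Gamma(r)$. The first term is the surplus excluded by the reserves. The second measures how unpredictable the buyers' gains above them are. Neither involves an incentive constraint.

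**Theorem 3.3 (Full Extraction Criterion).** Every market satisfies $\mathrm{SP}\ge W-\Gamma-\sqrt{2\Gamma W}$. If $\mathrm{OPT}\ge(1-\varepsilon)W$ with $0<\varepsilon\le1/8$, then $\Gamma\le C\varepsilon^{1/3}\ln(1/\varepsilon)\,W$. Consequently, along any sequence of markets,
$$\frac{\mathrm{OPT}}W\to1\quad\Longleftrightarrow\quad\frac\Gamma W\to0\quad\Longleftrightarrow\quad\frac{\mathrm{SP}}W\to1.$$

The distributions and the numbers of buyers and goods may all vary along the sequence. For power laws, the criterion takes a simple form.

**Corollary 3.4.** Fix $\theta>1$, and let all values be i.i.d. with $\mathbb P(X>x)=x^{-\theta}$ for $x\ge1$. Along any sequence of market sizes, $\mathrm{OPT}/W\to1$ if and only if $m/n\to\infty$.

## 4 From an arbitrary auction to separate auctions

We prove one lemma about a single good and two about a single buyer, and then combine them. Fluctuations are measured with $\phi(x)=\min\{x^2,|x|\}$, which requires only first moments.

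### 4.1 Thinning the competition

The first lemma removes the dependence on $n$. It produces thresholds below which the buyers gain little, and above which few buyers compete.

**Lemma 4.1.** Let $\zeta$ be a reduced form for one good. Put $M=\max_bX_b$ and $I=\mathbb EM-w(\zeta)$. Let $\tau\le1/4$ be a power of two and $K=\ln(1/\tau)$. There are a reduced form $y$ and thresholds $q_b\in[0,\infty]$ such that

1. $y_b\le2\zeta_b$ and $w(y)\ge(1-\tau)w(\zeta)$;
2. $y_b(s)>\tau$ for $s>q_b$;
3. $\sum_b\int_0^{q_b}y_b(s)\,\mathbb P(X_b>s)\,ds\le4I+44K^2\tau\,\mathbb EM$;
4. $\sum_b\mathbb E[X_b;X_b>q_b]\le14K^2\,\mathbb EM$.

*Proof.* Inside expectations, we abbreviate $\zeta_b(X_b)$ to $\zeta_b$. Let
$$\iota(s)=\mathbb P(M>s)-\sum_b\mathbb E[\zeta_b;X_b>s].$$
Then $\iota\ge0$ by (2.1), and $\int_0^\infty\iota=I$.

*Step 1: choosing a level.* Put $a(\ell)=\sum_b\mathbb E[\zeta_b;\zeta_b\le\ell]$. Let $\ell$ be the largest element of $\{1,\frac12,\dots,\tau\}$ with $a(\ell)\ge2K\ell$. If there is none, put $\ell=\tau$ and $y=\zeta$, and skip Step 2.

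Let $L_b=\{s:\zeta_b(s)>\ell\}$. Each dyadic $\ell'\in(\ell,1]$ satisfies $\sum_b\mathbb P(\ell'/2<\zeta_b\le\ell')\le2a(\ell')/\ell'\le4K$. There are at most $K/\ln2$ such levels, so
$$\sum_b\mathbb P(X_b\in L_b)\le6K^2.\tag{4.1}$$

*Step 2: moving small allocations to higher values.* Note that $2\ell\le a(\ell)\le1$. Define
$$\zeta_b^-=\zeta_b\mathbf 1\{\zeta_b>\ell\},\qquad\zeta_b^+=\max\{\zeta_b,\,2\min(\zeta_b,\ell)\},\qquad\eta_b=(1-\chi)\zeta_b^-+\chi\zeta_b^+,$$
where $\chi(s)=\mathbf 1\{s>t_0\}+\gamma\mathbf 1\{s=t_0\}$. We have $\sum_b\mathbb E(\zeta_b-\zeta_b^-)=a(\ell)>0$ and $\zeta_b^+\ge\zeta_b$. Hence we can choose $t_0\ge0$ and $\gamma\in[0,1]$ so that $\sum_b\mathbb E\eta_b=\sum_b\mathbb E\zeta_b$.

Each $\eta_b$ is nondecreasing and at most $\min\{1,2\zeta_b\}$. Since $(\eta_b(s)-\zeta_b(s))(s-t_0)\ge0$, we also have $w(\eta)\ge w(\zeta)$. Thus $y=(1-\tau)\eta$ satisfies claim 1.

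To verify (2.1) for $y$, fix sets $B_b$. Let $\alpha_b$ and $\beta_b$ be the probabilities of the parts of $B_b$ where $\zeta_b>2\ell$ and where $\zeta_b\le2\ell$, and let $\beta=\sum_b\beta_b$. Where $\zeta_b>2\ell$ we have $\eta_b=\zeta_b$. So the total $Z$ that $\eta$ allocates to the first parts satisfies
$$Z\le1-\prod_b(1-\alpha_b),\qquad Z\le1-a(2\ell).$$
Elsewhere $\eta_b\le2\ell$, and $\eta$ allocates there a total of $a(2\ell)\ge2K\ell$. The second parts therefore receive at most $a(2\ell)\min\{1,\beta/K\}$. By concavity, $(1-\tau)\min\{1,\beta/K\}\le1-e^{-\beta}$. So $y$ allocates at most $Z+(1-Z)(1-e^{-\beta})$ to the sets $B_b$, and (2.4) gives (2.1).

*Step 3: utility generated by small allocations.* We claim that for every $s\ge0$,
$$\sum_by_b(s)\,\mathbb P(X_b>s,\,X_b\notin L_b)\le2\iota(s)+2\mathbb P(M\le s)+2K\tau.\tag{4.2}$$
If Step 2 was skipped, the left side is at most $a(\tau)<2K\tau$. Otherwise it vanishes for $s<t_0$, because then $y_b(s)>0$ forces $[s,\infty)\subseteq L_b$. For $s\ge t_0$, use that $\eta_b=2(\eta_b-\zeta_b)$ on $(t_0,\infty)\setminus L_b$. The left side is at most
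$$2\sum_b\mathbb E[\eta_b-\zeta_b;X_b>t_0]=2\sum_b\mathbb E[\zeta_b-\eta_b;X_b\le t_0]\le2\sum_b\mathbb E[\zeta_b;X_b\le s].$$
The last sum is at most $\mathbb P(M\le s)+\iota(s)$, because $\sum_b\mathbb E\zeta_b\le1$. This proves (4.2).

*Step 4: the thresholds.* Let $\lambda(s)=\sum_b\mathbb P(X_b>s)$ and $t=\min\{s\ge0:\lambda(s)\le K\}$. For $s<t$ we have $\mathbb P(M\le s)\le\tau$, so $t\le2\mathbb EM$. Put
$$\rho_b=\mathbb P(X_b>t)+2\mathbb P(X_b\in L_b),\qquad q_b=\inf\{s\ge0:\ y_b(s)>\tau,\ \mathbb P(X_b>s)\le\rho_b\}.$$
Claim 2 is immediate. By right-continuity and (4.1), $\sum_b\mathbb P(X_b>q_b)\le\sum_b\rho_b\le13K^2$. Then (2.3) gives
$$\sum_b\mathbb P(X_b>\max\{s,q_b\})\le14K^2\,\mathbb P(M>s),$$
and integrating over $s$ proves claim 4.

For claim 3, we bound $\sum_{b:\,s<q_b}y_b(s)\mathbb P(X_b>s)$ for each $s$. If $s\ge t$, every term has $y_b(s)\le\tau$, and the sum is at most $\tau\lambda(s)\le\tau(1+K)\mathbb P(M>s)$.

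If $s<t$, the terms with $\mathbb P(X_b>s)\le\rho_b$ again have $y_b(s)\le\tau$, and contribute at most $13K^2\tau$. The other terms satisfy $\mathbb P(X_b>s)\le2\mathbb P(X_b>s,X_b\notin L_b)$, so (4.2) applies to them. The whole sum is then at most $4\iota(s)+21K^2\tau$. Integrating the two bounds proves claim 3. ∎

### 4.2 Small utility forces concentration

In this subsection and the next there is one buyer, with independent values $X_1,\dots,X_m$. Let $\nu_i$ be a median of $X_i$.

**Lemma 4.2.** Let a truthful mechanism have utility function $u$, with $U=\mathbb Eu(X)$ and $\zeta_i(s)=\mathbb Ez_i(s,X_{-i})$. For thresholds $q_i\in[0,\infty]$, put
$$f_i(x)=\int_{\nu_i}^x\zeta_i(s)\mathbf 1\{s>q_i\}\,ds,\qquad V=\sum_i\mathbb E[X_i;X_i>q_i].$$
Then $f_i\ge-2U$. Moreover, if $k\ge1$, $\sigma>0$ and $\sigma\ge U+e^{-k}V$, then
$$\sum_i\mathbb E\,\phi\bigl(f_i(X_i)/\sigma\bigr)\le20k.$$

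*Proof.* The first claim follows from $U\ge\mathbb E\int_0^{X_i}\zeta_i\ge\frac12\int_0^{\nu_i}\zeta_i$.

Let $Z_i=f_i(X_i)/\sigma$, and let $g_i$ be $Z_i$ clipped to $[-1,1]$, so that $Z_ig_i=\phi(Z_i)$. Define
$$G=\sum_i(g_i-\mathbb Eg_i),\qquad D=\sum_i\mathrm{Cov}(Z_i,g_i)<\infty.$$
With primes denoting an independent copy, $2\,\mathrm{Cov}(Z_i,g_i)=\mathbb E(Z_i-Z_i')(g_i-g_i')$. This product is always at least $(g_i-g_i')^2$. It is at least $\phi(Z_i)+\phi(Z_i')$ when $Z_iZ_i'\le0$. Since zero is a median of $Z_i$, we obtain
$$\sum_i\mathrm{Var}\,g_i\le D,\qquad\sum_i\mathbb E\phi(Z_i)\le2D.$$

We bound $\mathbb E[uG]$ from both sides. The function $x\mapsto\mathbb Eu(x,X_{-i})-f_i(x)$ is nondecreasing, and $g_i$ is nondecreasing in $X_i$. Hence
$$\mathbb E[uG]\ge\sum_i\mathrm{Cov}(f_i(X_i),g_i)=\sigma D.$$

For the other side, put $Y_i=X_i\mathbf 1\{X_i>q_i\}$ and note that $G$ is a function of $Y$. Setting the values above their thresholds to zero lowers $u$ by at most $\sum_iY_i$. Given $Y$, the remaining values are independent and stochastically smaller than without conditioning. Since $u$ is nondecreasing, $\mathbb E[u\mid Y]\le U+\sum_iY_i$. As $u\ge0$, for every $t$ we get
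$$\mathbb E[uG]\le tU+\mathbb E\Bigl[\Bigl(U+\sum_iY_i\Bigr)(G-t)^+\Bigr].$$
The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{G/2}\le e^{D/4}$. The same bound holds if the $i$th summand of $G$, which is at most $2$, is omitted. Using $x^+\le e^{x/2}$ and independence,
$$\mathbb E[uG]\le tU+(U+V)\,e^{D/4+1-t/2}.$$
Take $t=D/2+2k+2$. Then $\sigma D\le(D/2+2k+3)\sigma$, so $D\le10k$. ∎

### 4.3 Setting an entry fee

**Lemma 4.3.** Suppose the buyer faces, for each good, a nondecreasing allocation rule $x_i:\mathbb R_+\to[0,1]$ with Myerson payments. Let $p_i\in[0,\infty]$ and $H>0$ be such that
$$T_i:=\int_{\nu_i}^{X_i}x_i(s)\mathbf 1\{s>p_i\}\,ds\ge-H\qquad\text{for all }i.$$
Then for every $k>0$, some entry fee yields revenue at least
$$(1-e^{-k})\sum_i\mathbb E[X_ix_i(X_i)]-\sum_i\int_0^{p_i}x_i(s)\,\mathbb P(X_i>s)\,ds-H\Bigl(k+\sum_i\mathbb E\phi(T_i/H)\Bigr).$$

*Proof.* Let $B=\sum_i\mathbb E\phi(T_i/H)$. The buyer's utility before the fee is $S=\sum_i\int_0^{X_i}x_i$. It is at least $S'=\sum_i\int_0^{X_i}x_i(s)\mathbf 1\{s>p_i\}\,ds$, which differs from $\sum_iT_i$ by a constant.

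For $x\ge-1$ we have $e^{-x}\le1-x+\phi(x)$. Hence $\mathbb Ee^{-(S'-\mathbb ES')/H}\le e^B$. The fee $F=(\mathbb ES'-H(k+B))^+$ is therefore accepted with probability at least $1-e^{-k}$.

Acceptance and the total auction payment $\Pi$ are both nondecreasing in the values. By Harris's inequality, the revenue is at least $(1-e^{-k})(F+\mathbb E\Pi)$. Substituting $\mathbb E\Pi=\sum_i\mathbb E[X_ix_i(X_i)]-\mathbb ES$ gives the claim. ∎

### 4.4 The common construction

Fix $\varepsilon\le1/8$ and a market with $\mathrm{OPT}\ge(1-\varepsilon)W$. Put $\Lambda=\ln(1/\varepsilon)$ and $k=2\Lambda$. By (2.2), some Bayesian mechanism has $\sum_iI_i+\sum_bU_b\le2\varepsilon W$.

Let $\tau\in[\varepsilon^2/2,1/4]$ be a power of two, to be chosen later, so that $K\le3\Lambda$. Apply Lemma 4.1 to each good to obtain $y_{bi}$ and $q_{bi}$. Implement these reduced forms by single-good auctions $x_{bi}$ using Lemma 2.1. Their total welfare is
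$$\sum_iw(y_{\cdot i})\ge(1-2\varepsilon-\tau)W,\tag{4.3}$$
and the utility generated below the thresholds is at most
$$R:=\sum_{b,i}\int_0^{q_{bi}}y_{bi}(s)\,\mathbb P(X_{bi}>s)\,ds=O(\varepsilon+\tau\Lambda^2)\,W.\tag{4.4}$$
Put $V_b=\sum_i\mathbb E[X_{bi};X_{bi}>q_{bi}]$ and $\sigma_b=U_b+\varepsilon^2V_b+\varepsilon W/n$. Then
$$\sum_bV_b=O(\Lambda^2)\,W,\qquad\sum_b\sigma_b=O(\varepsilon)\,W.\tag{4.5}$$
Finally, apply Lemma 4.2 to each buyer's interim rules in the original mechanism. The resulting functions $f_{bi}$, centered at medians $\nu_{bi}$, satisfy
$$f_{bi}\ge-2\sigma_b,\qquad\sum_id_{bi}\le20k,\qquad\text{where }d_{bi}=\mathbb E\,\phi\bigl(f_{bi}(X_{bi})/\sigma_b\bigr).\tag{4.6}$$

## 5 Proof of the Dominant-Strategy Theorem

### 5.1 The revenue guarantee

Let $\tau$ be the largest power of two not exceeding $\varepsilon^{2/3}/\Lambda$, and put
$$H_b=\sigma_b/\sqrt\tau,\qquad p_{bi}=\max\{q_{bi},\,\nu_{bi}-H_b\}.$$
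We first treat the values between $q_{bi}$ and $p_{bi}$, and then set the fees. Indices are omitted while a pair $(b,i)$ is fixed.

*Values far below the median.* Suppose $p>q$, and let
$$E=\{s\in(q,p):\ y(s)(\nu-s)>\tau\nu\}.$$
Withhold good $i$ from buyer $b$ whenever her bid is at most some element of $E$, leaving the other buyers' allocations unchanged. The rule remains monotone, and we use its Myerson payments.

For $s\in E$ and $X\le s$, we have
$$2\sigma\ge|f(X)|\ge\zeta(s)(\nu-s)\ge\tfrac12y(s)(\nu-s).$$
Since $\phi(x)\ge x^2/2$ on $[-2,2]$, it follows that $\mathbb P(X\le s)\,y(s)^2(\nu-s)^2\le8\sigma^2d$. Also $\nu-s>H$. The welfare withheld on $[0,s]$ is therefore at most
$$\nu\,y(s)\,\mathbb P(X\le s)\le\frac{y(s)(\nu-s)}\tau\cdot\frac{y(s)(\nu-s)}H\,\mathbb P(X\le s)\le\frac{8\sigma^2d}{\tau H}=8Hd.$$
Take the supremum over $s\in E$ and sum over all pairs. By (4.6), the total welfare withheld is at most $160k\sum_bH_b$.

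A bid $s\in(q,p)$ that is still served lies outside $E$. These bids thus generate expected utility at most
$$\int_0^\nu\min\Bigl\{1,\frac{\tau\nu}{\nu-s}\Bigr\}\,ds=\tau\nu(1+K).$$
As $\nu>q$, we have $\nu\le2\mathbb E[X;X>q]$. By (4.4) and (4.5), the expected utility generated below the points $p_{bi}$, summed over all pairs, is $O(\varepsilon+\tau\Lambda^3)W$.

*The fees.* For each buyer $b$ and each profile of rival bids, apply Lemma 4.3 to the rules she now faces, with the points $p_{bi}$ and $H=H_b$. Its hypothesis holds because $\nu-p\le H$. The fee in its proof is a measurable function of the rival bids.

Above $q$ we have $\tau<y\le2\zeta$, and the interim allocation is at most $y$. Hence
$$|T|\le\frac{2|f(X)|}\tau,\qquad\mathbb E\bigl[|T|\bigm|X\bigr]\le2|f(X)|,$$
where the conditional expectation averages over the rivals. Therefore
$$\mathbb E\,\phi(T/H)\le\mathbb E\min\Bigl\{\frac{4f(X)^2}{\tau H^2},\frac{2|f(X)|}H\Bigr\}\le4d.$$
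Averaged over the rivals, the last term of Lemma 4.3 is thus at most $81kH_b$.

We now add the losses, using (4.3), (4.5) and $e^{-k}=\varepsilon^2$:
$$W-\mathrm{FEE}_D\le O(\varepsilon+\tau\Lambda^3)W+241k\sum_bH_b=O\Bigl(\tau\Lambda^3+\frac{\varepsilon\Lambda}{\sqrt\tau}\Bigr)W=O(\varepsilon^{2/3}\Lambda^2)\,W.$$
This proves part (a).

### 5.2 The exponent cannot be improved

Take $m=\lceil4\varepsilon^{-2/3}\Lambda^{1/3}\rceil$ goods. Buyer 1 values each good at $0$ with probability $1/m$, and at $2$ otherwise. Buyer 2 values each good at $1$ or $2$ with equal probability. Then $W=2(m-1)+\frac32\in[m,2m]$.

Consider the following Bayesian mechanism. Offer each good to buyer 1 at price $2$. Offer buyer 2 all unsold goods, without telling her which they are, at price $\frac32-\delta$, where $\delta=\sqrt{\ln m/m}$. Her expected value for this offer is the average of her $m$ values. By Hoeffding's inequality, she refuses with probability at most $m^{-2}$. Since $\ln m\le2\Lambda$,
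$$W-\mathrm{OPT}\le\delta+\tfrac32m^{-2}\le2\delta\le\varepsilon m\le\varepsilon W.$$

Now take any dominant-strategy mechanism. At every profile, the unextracted surplus is the sum of the buyers' utilities and the welfare lost on each good. All these terms are nonnegative.

With probability at least $1-1/e$, buyer 1 values some good at zero. Fix his values, the first such good $i$, and buyer 2's values for the other goods. Let $x$ be buyer 2's probability of receiving good $i$ when she values it at $1$. At that value, welfare $1-x$ is lost on good $i$. At value $2$, she can secure utility at least $x$ by reporting $1$. The conditional expected loss is thus at least $\frac12$. Hence
$$W-\mathrm{DOM}\ge\frac{1-1/e}2\ge\frac{W}{7m},$$
which proves part (b). ∎

## 6 Proof of the Entry Fee Theorem

For part (a), let $\tau$ be the largest power of two not exceeding $\varepsilon^2$. Apply Lemma 4.3 to each buyer's interim rules $\bar x_{bi}$, with $p_{bi}=q_{bi}$ and $H=4\sigma_b$. Since $\bar x_{bi}\le2\zeta_{bi}$, the variable $T_i$ lies between $0$ and $2f_{bi}(X_{bi})$. By (4.6), $T_i\ge-H$ and $\sum_i\mathbb E\phi(T_i/H)\le20k$. Summing over buyers and using (4.3)–(4.5),
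$$W-\mathrm{FEE}_B\le(2\varepsilon+\tau+\varepsilon^2)W+R+84k\sum_b\sigma_b=O(\varepsilon\Lambda)\,W.$$

For part (b), let $N$ be the largest integer with $2N^{2N+1}\le3/\varepsilon$. For small $\varepsilon$, $N\ge2$ and $N$ is of order $\Lambda/\ln\Lambda$. One buyer values each of $N$ goods at $N^2$ with probability $N^{-2}$, and at $N^2+1$ otherwise. One more good has a sure value, chosen so that $W=3/\varepsilon$. This value is at least $N^{2N+1}$.

Sell the sure good at its value, and the others as a bundle at price $N(N^2+1)-2$. The bundle is refused only if at least three values are low, which has probability at most $N^{-3}/6$. So $W-\mathrm{OPT}\le3=\varepsilon W$.

Now consider an entry-fee mechanism. If it does not admit the type whose values are all low, it loses at least $N^{-2N}N^{2N+1}=N$. Otherwise, let $x_i$ be the allocation probability of good $i$ at its low value. The expected lost welfare is at least $\sum_i(1-x_i)$, and the expected utility is at least $(1-N^{-2})\sum_ix_i$. In both cases the loss is at least $3N/4=\varepsilon WN/4$. ∎

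## 7 Proof of the Full Extraction Criterion

We use two facts about MAD. First, if $p_i\ge r_i$ for all $i$, then
$$\mathrm{MAD}\Bigl(\sum_i(X_i-p_i)^+\Bigr)\le\mathrm{MAD}\Bigl(\sum_i(X_i-r_i)^+\Bigr).\tag{7.1}$$
Indeed, write the two sums as $S$ and $S+S'$. Both $S$ and $S'$ are nondecreasing in the values. The right side is at least $\mathrm{MAD}(S)+\mathrm{Cov}(\mathrm{sign}(S-\mathbb ES),S')$, and this covariance is nonnegative.

Second, for independent $Z_i$ with $B=\sum_i\mathbb E\phi(Z_i)$,
$$\mathrm{MAD}\Bigl(\sum_iZ_i\Bigr)\le\sqrt B+2B.\tag{7.2}$$
To see this, split each $Z_i$ according to whether $|Z_i|\le1$. Bound the small parts by their variance and the large parts by their absolute means.

### 7.1 The criterion is sufficient

Fix reserves $r$, and let $\Delta_b$ be buyer $b$'s MAD term in $\Gamma(r)$. Run second-price auctions with these reserves. Given the rival bids, buyer $b$ faces prices $p_i\ge r_{bi}$ and has utility $S=\sum_i(X_{bi}-p_i)^+$ before the fee. Conditionally on those bids, $\mathrm{MAD}(S)\le\Delta_b$ by (7.1). Let $w_b$ be the conditional expected value of the goods that she wins.

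By Markov's inequality, the fee $(\mathbb ES-s)^+$ is refused with probability at most $\Delta_b/(2s)$. Harris's inequality, used as in Lemma 4.3, gives conditional revenue at least $w_b-s-w_b\Delta_b/(2s)$. With $s=\sqrt{w_b\Delta_b/2}$, this equals $w_b-\sqrt{2w_b\Delta_b}$. If $w_b\Delta_b=0$, the fee $\mathbb ES$ gives the same bound.

Average over the rivals, sum over buyers and apply the Cauchy–Schwarz inequality. This gives $\mathrm{SP}\ge W-\Gamma(r)-\sqrt{2\Gamma(r)W}$. Taking the infimum over $r$ proves the first claim.

### 7.2 The criterion is necessary

Use the construction of Section 4.4, with $\tau$ the largest power of two not exceeding $\varepsilon^{2/3}$. Put $N=\varepsilon^{-1/3}/\Lambda$. Draw independent uniform variables $\xi_{bi}$ on $[0,1]$, and set
$$r_{bi}=\min\bigl\{q_{bi},\ \inf\{s\ge0:Ny_{bi}(s)\ge\xi_{bi}\}\bigr\}.$$
We bound the expectation of $\Gamma(r)$.

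*Excluded surplus.* Fix a good and a level $s$. Define
$$\alpha_b=\mathbb P(X_b>s,\,Ny_b\ge1),\qquad\beta_b=N\,\mathbb E[y_b;X_b>s,\,Ny_b<1],\qquad\beta=\sum_b\beta_b,$$
and $Z=\sum_b\mathbb E[y_b;X_b>s,\,Ny_b\ge1]$. The reduced form $y$ allocates to a value above $s$ with probability $Z+\beta/N\le1$. By (2.1), $Z\le1-\prod_b(1-\alpha_b)$.

Buyer $b$ has a value above $s$ that meets her reserve with probability at least $\alpha_b+\beta_b$, independently of the others. By (2.4), some buyer does so with probability at least $Z+(\beta/N)(1-e^{-\beta})$. The shortfall relative to $y$ is at most
$$\frac{\beta e^{-\beta}}N\le\frac{1-e^{-\beta}}N\le\frac{\mathbb P(\max_bX_b>s)}N,$$
where the last step uses $\beta\le\sum_b\mathbb P(X_b>s)$. Integrate over $s$ and sum over goods. By (4.3), the expected excluded surplus is at most $(2\varepsilon+\tau+1/N)W$.

*The MAD terms.* Since $\zeta_{bi}>\tau/2$ above $q_{bi}$,
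$$\bigl|(X_{bi}-q_{bi})^+-(\nu_{bi}-q_{bi})^+\bigr|\le2|f_{bi}(X_{bi})|/\tau.$$
By (4.6) and (7.2), $\mathrm{MAD}\bigl(\sum_i(X_{bi}-q_{bi})^+\bigr)\le90k\sigma_b/\tau$.

Lowering $q_{bi}$ to $r_{bi}$ adds nonnegative terms to these sums. For $s<q_{bi}$ we have $\mathbb P(r_{bi}<s)\le Ny_{bi}(s)$, so the added terms have total mean at most $NR$. They raise the expected total MAD by at most $2NR$. Altogether,
$$\Gamma\le\mathbb E\,\Gamma(r)\le\Bigl(2\varepsilon+\tau+\frac1N\Bigr)W+\frac{90k}\tau\sum_b\sigma_b+2NR=O(\varepsilon^{1/3}\Lambda)\,W.$$
The equivalences follow from the two bounds and $\mathrm{SP}\le\mathrm{OPT}$. ∎

## 8 Insights for heavy-tailed markets

We first prove Corollary 3.4. In this proof, constants may depend on $\theta$. Let $h=n^{1/\theta}$. Then $(1-1/e)\,mh\le W\le\frac\theta{\theta-1}mh$.

Suppose $m/n\to\infty$. Fix $\delta\in(0,1)$ and $\gamma\in(1,\min\{\theta,2\})$, and set every reserve to $\delta h$. The excluded surplus is at most $\delta mh$. Since $\mathbb P(X>hx)\le x^{-\theta}/n$, we have $\mathbb E((X-\delta h)^+)^\gamma\le C_\delta h^\gamma/n$. Apply (7.2) to the gains divided by $h(m/n)^{1/\gamma}$, using $\phi(x)\le|x|^\gamma$. Each buyer's MAD term is then at most $C'_\delta h(m/n)^{1/\gamma}$, and
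$$\frac\Gamma{mh}\le\delta+C'_\delta(n/m)^{1-1/\gamma}.$$
As $\delta$ is arbitrary, $\Gamma/W\to0$.

Conversely, fix any reserves. If $r_{bi}>4h$, consider the event that $X_{bi}\in[3h,4h]$ and all rival values for good $i$ are at most $2h$. It has probability at least $c/n$, and on it the reserves exclude surplus at least $h$. For a given good, these events are disjoint.

Next let $J_b=\{i:r_{bi}\le4h\}$. By (7.1), buyer $b$'s MAD term is at least the MAD of $S=\sum_{i\in J_b}(X_{bi}-4h)^+$, and
$$\mathrm{MAD}(S)\ge2\,\mathbb P(S=0)\,\mathbb ES\ge c\,e^{-m/n}|J_b|\,h/n.$$
Each of the $nm$ pairs is counted in one of the two cases, so $\Gamma\ge c\,e^{-m/n}mh$. Thus $\Gamma/W\to0$ forces $m/n\to\infty$. Theorem 3.3 completes the proof. ∎

The criterion also shows that the obstruction found by van Eck, Kleer and van Leeuwaarden (2025) persists with any fixed number of buyers. Their two-point distribution with mean $\mu$ and MAD $d\in(0,2\mu)$ puts probability $\alpha$ on the low value $x_0=\mu-d/(2\alpha)$. Give every value this distribution, and let $m(1-\alpha)\to0$.

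A good whose reserves all exceed $x_0$ loses surplus at least $\alpha^nx_0$. Any other good has a buyer with reserve at most $x_0$. By the argument just given, it contributes at least $2\alpha^m\mathbb E(X-x_0)=\alpha^{m-1}d$ to the MAD terms. Hence
$$\Gamma\ge(1-o(1))\,m\min\{\mu-d/2,\ d\},$$
while $W\le nm\mu$. No Bayesian auction extracts the full surplus in these markets.

## 9 Conclusion and future directions

With additive buyers and independent values of finite mean, asymptotically full extraction never requires more than second-price auctions, reserves and entry fees. The incentive requirement does affect the rate. Separate auctions with Bayesian entry fees match the optimal unextracted surplus up to a logarithm. Dominant strategies with ex post participation can turn a fraction $\varepsilon$ into $\varepsilon^{2/3+o(1)}$, and no more.

Several questions remain open. We have not determined the exact logarithmic factors in Theorems 3.1 and 3.2, or the best exponent for second-price auctions with reserves. Our construction starts from a near-optimal auction, and we do not give an efficient algorithm for finding the separate auctions. Finally, the reserves and fees use the distributions. It would be interesting to know what can be guaranteed when they must be chosen from summary statistics alone.
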